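\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{Fair School Redistricting\\with Connected and Compact Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Known fairness guarantees for school redistricting concern assignments of individual students and do not control the shapes of the attendance zones. We prove guarantees for maps. Homes are points in the plane, and each school $k$ needs a connected polygonal zone whose perimeter has a limit $p_k$. We assume that nearby schools have limits within a constant factor, and let $t$ bound the number of schools near any one school.
For any number $g$ of groups, we give a polynomial-time algorithm that draws connected zones of perimeter $O((t+\sqrt g)\,p_k)$ and is almost proportional, or almost max-min fair, relative to all maps that obey the limits and the capacities. With one student per home, each school needs at most one extra seat, and each group loses at most six times the largest value of a seat. The factor $\sqrt g$ is necessary for max-min fairness.
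For two groups with common school values and one student per home, we extend the 1-relaxed envy-freeness theorem of Shibatani and Yamaguchi to maps, where the initial map and any map justifying envy obey the limits.
\end{abstract}

\section{Introduction}

\subsection{Background}
A school board that redistricts has to publish a map. Each school receives an attendance zone, which is expected to be connected, to contain the school, and to have a reasonably short boundary.

The fair division approach to this task began with Procaccia, Robinson, and Tucker-Foltz~\cite{PRT}. They proved that $O(g\log g)$ extra seats suffice to give each of $g$ demographic groups almost $1/g$ of its best possible utility. Shibatani and Yamaguchi~\cite{SY} proposed to measure violations school by school. For two groups, they achieved envy-freeness while changing each enrollment by at most one.

In both papers, geography only determines which schools a student may attend. A compromise is formed by choosing, student by student, among several allocations. Even when all of these come from simple maps, the compromise may send adjacent homes to different schools everywhere. If $n$ homes on a lattice in the unit square are assigned in a checkerboard pattern, then connected zones need perimeter $\Omega(\sqrt n)$. This leaves a basic question: can the fairness guarantees be met by a map with short boundaries?

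\subsection{Our contribution}
We give a positive answer when homes are points in the plane. As in~\cite{SY}, all our bounds hold at \emph{each} school. Call a map \emph{compact} if the zone of every school $k$ is connected and has perimeter at most a given limit $p_k$. We assume that nearby schools have limits within a constant factor. The number $t$ of schools near any one school is a parameter, and it is constant when the zones of some compact map are fat.

The main result (Theorem~\ref{thm:main}) says that any lottery over compact maps can be replaced by a single map with connected zones. Enrollments and group utilities change by the contribution of a constant number of homes. The perimeter limits are exceeded by a factor $O(t+\sqrt g)$, which does not depend on the number of students. The lottery need not be supplied: we optimize over a relaxation that contains all such lotteries. The running time is polynomial even when $g$ and $t$ are part of the input.

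This yields almost proportional and almost max-min fair maps, with individual preferences and general capacities (Theorem~\ref{thm:fair}). It also extends the theorem of~\cite{SY} to maps (Theorem~\ref{thm:two}). The dependence on $g$ is optimal for max-min fairness (Theorem~\ref{thm:lower}).

\subsection{Related work}
Santhini, Munagala, Nasre, and Sankar~\cite{SMNS} and Cembrano, Moraga, and Verdugo~\cite{CMV} extended~\cite{PRT} to general fairness objectives by rounding fractional assignments. Balasubramanian, Kalyanasundaram, and Velauthapillai~\cite{BKV} round fractional matchings in polynomial time with a logarithmic loss per group. These results do not consider zone shapes.

Several geometric results are close in spirit. Two groups in the plane can be divided equally among convex regions~\cite{BKS}, and grid graphs admit approximately balanced districts that are contiguous and compact~\cite{Hettle}. Neither result involves accessibility constraints or school values. Group-fair partitions have been studied through optimal transport~\cite{Geo}, and Allman et al.~\cite{Allman} designed diverse zones by computational optimization. We know of no earlier guarantee that combines fairness among groups, accessibility, almost exact capacities, and connected zones of bounded perimeter.

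Our proof adapts four known ideas. Lemma~\ref{lem:guillotine} is a pixel version of Mitchell's guillotine subdivisions~\cite{Mitchell}; see~\cite{AC} for the related problem of separating points whose colors are prescribed. Alternating subdivision with linear algebra, as in Lemma~\ref{lem:purify}, is the method of Alon and Graur~\cite{AG} for necklace splitting. On a necklace it loses a logarithmic factor, whereas in the plane we show that its costs form a geometric series. Routing trees around one another, as in Lemma~\ref{lem:zones}, is used in graph drawing~\cite{MapSets}; we keep it local in order to bound every single zone. Finally, Lemma~\ref{lem:round} is iterative rounding in the style of~\cite{BF,CMV}.

\section{Model and Results}
An instance consists of the following rational data:
\begin{itemize}
\item A set $N$ of \emph{students}, partitioned into \emph{groups} $N_1,\dots,N_g$.
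\item A set $M=\{1,\dots,m\}$ of \emph{schools}. School $k$ has an integer \emph{capacity} $c_k$ and a \emph{perimeter limit} $p_k>0$, and has \emph{value} $v_{jk}\in[0,1]$ to student $j$.
\item A set $V$ of $n$ distinct points in the plane, called \emph{homes}. Every student lives at a home, and at most $s\ge1$ students, from any groups, share one. Home $b$ has a set $M_b\subseteq M$ of \emph{accessible} schools.
\end{itemize}
The building of school $k$ is treated as a home $\sigma_k\in V$ that has no students and can access only $k$.

An \emph{allocation} $A$ gives each home $b$ a school $A(b)\in M_b$, which all its students attend. We write $\ell_k(A)$ for the enrollment of school $k$, $n_{ik}(A)$ for its number of students from $N_i$, and $u_i(A)$ for the total value received by $N_i$. The allocation is \emph{feasible} if $\ell_k(A)\le c_k$ for all $k$, and \emph{amount-preserving} if equality holds for all $k$.

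Polygons are closed and connected. They may have holes, whose boundaries count toward the perimeter.

\begin{definition}
A \emph{map} of an allocation $A$ is a family of pairwise disjoint polygons $Z_1,\dots,Z_m$, called \emph{zones}, such that every home $b$ lies in the interior of $Z_{A(b)}$. The map is \emph{compact} if $\per(Z_k)\le p_k$ for all $k$. An allocation is \emph{compact} if it has a compact map.
\end{definition}

Schools $k$ and $k'$ are \emph{neighbors} if $\|\sigma_k-\sigma_{k'}\|_\infty\le4\max\{p_k,p_{k'}\}$. Let $t$ be the largest number of neighbors of a school, counting itself. \emph{Throughout the paper, we assume that $p_k\le\kappa p_{k'}$ for all neighbors $k,k'$, where $\kappa$ is a fixed constant.} The constants in $O(\cdot)$ may depend on $\kappa$. If some compact map has zones of area $\Omega(p_k^2)$, then comparing areas gives $t=O(1)$.

A \emph{fractional allocation} $x=(x_{bk})$ gives each home $b$ a probability distribution on $M_b$. We regard allocations as integral fractional allocations and extend $\ell_k$, $n_{ik}$, and $u_i$ linearly. A \emph{statistic} with $d$ coordinates is a function
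\[
F(x)=\sum_{b,k}x_{bk}f(b,k),\qquad\text{where } f(b,k)\in\mathbb Q^d \text{ and } \|f(b,k)\|_1\le s .
\]
Examples are the utility vector $(u_i)_i$ and the \emph{composition} $(n_{ik})_{i,k}$.

\begin{theorem}\label{thm:main}
There is a polytope $\mathcal P$ of fractional allocations with the following properties.
\begin{enumerate}
\item[(a)] $\mathcal P$ contains every compact allocation.
\item[(b)] Linear programs over $\mathcal P$, with any given additional linear constraints, can be solved in polynomial time.
\item[(c)] Given $x\in\mathcal P$ and a statistic $F$ with $d$ coordinates, one can compute in polynomial time an allocation $A$ and a map of $A$ such that, for all $k\in M$,
\begin{gather}
\per(Z_k)=O\bigl((t+\sqrt d)\,p_k\bigr),\label{eq:per}\\
|\ell_k(A)-\ell_k(x)|<2s,\qquad \|F(A)-F(x)\|_\infty\le6s.\label{eq:err}
\end{gather}
If $F$ is the composition, then $d$ can be replaced by $tg$ in \eqref{eq:per}.
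\end{enumerate}
\end{theorem}

Suppose that a feasible compact allocation exists. Let $U_i$ be the largest utility of group $i$ in such an allocation. Let $\tau$ be the largest number such that some lottery over these allocations gives every group $i$ expected utility at least $\tau|N_i|$.

\begin{theorem}\label{thm:fair}
Suppose that a feasible compact allocation exists, and choose one of the two guarantees
\[
u_i(A)\ge U_i/g-6s\quad(\forall i),\qquad\qquad u_i(A)\ge\tau|N_i|-6s\quad(\forall i).
\]
In polynomial time, one can compute an allocation $A$ with this guarantee and a map of $A$ such that $\per(Z_k)=O((t+\sqrt g)\,p_k)$ and $\ell_k(A)<c_k+2s$ for all $k$. If $\sum_kc_k=|N|$, then also $\ell_k(A)>c_k-2s$.
\end{theorem}

For $s=1$, the deviation is thus at most one seat per school. The next definition is that of~\cite{SY}, except that the allocation justifying envy must be compact.

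\begin{definition}\label{def:ef}
An allocation $A$ is \emph{1-relaxed envy-free against compact allocations} if $|\ell_k(A)-c_k|\le1$ for all $k$, and there are no distinct groups $i,i'$ and compact allocation $A'$ such that
\[
u_i(A')>u_i(A),\qquad n_{ik}(A')\le n_{i'k}(A)\quad(\forall k\in M),
\]
where $A'$ must be amount-preserving if $A$ is.
\end{definition}

\begin{theorem}\label{thm:two}
Let $g=2$ and $s=1$, and let all students agree on the value of each school. Given a compact map of an amount-preserving allocation $B$, one can compute in polynomial time an allocation that is 1-relaxed envy-free against compact allocations, and a map of it with $\per(Z_k)=O(t\,p_k)$ for all $k$.
\end{theorem}

When the limits are equal and large enough, every allocation is compact, and we recover the theorem of~\cite{SY}. Our last result shows that $\sqrt g$ cannot be improved in the max-min guarantee, and hence neither can $\sqrt d$ in \eqref{eq:per}.

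\begin{theorem}\label{thm:lower}
Let $g=q^2$ for an even $q\ge4$, and let $\nu\ge14$. There is an instance with $g$ groups of $\nu$ students each, two schools of capacity $g\nu/2$, $s=1$, $p_1=p_2=10$, and $\tau=1/2$ with the following property. Every map that gives each group positive utility, and sends at most $3/4$ of the students to each school, has a zone of perimeter at least $\sqrt g/8$.
\end{theorem}

\section{Proofs}
We first divide the plane into cells that involve at most $t$ schools each (Section~\ref{sec:cells}). Within a cell, we temporarily allow disconnected zones and require instead that their \emph{boundaries} form a connected set. This condition can be optimized over (Section~\ref{sec:polytope}), and it survives when parts of different maps are pasted together (Section~\ref{sec:purify}). We then reconnect the zones (Section~\ref{sec:zones}). Section~\ref{sec:consequences} proves Theorems~\ref{thm:fair}--\ref{thm:lower}.

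\subsection{Preparation: Cells and hubs}\label{sec:cells}
Translate the instance so that no coordinate of a home is a dyadic rational. For example, add $1/(2D+1)$ to every coordinate, where $D$ is the product of their denominators. Then no home lies on a line of a \emph{dyadic grid}, that is, a grid through the origin whose mesh is an integer power of two.

Let $h_k$ be the power of two with $p_k<h_k\le2p_k$. The \emph{hub} $z_k$ of school $k$ is the vertex nearest to $\sigma_k$ in the dyadic grid of mesh $h_k$. The four squares of this grid around $z_k$ are the \emph{squares of $k$}. The maximal squares among those of all schools are called \emph{cells}. Two dyadic squares are nested or have disjoint interiors, so cells have disjoint interiors. School $k$ is \emph{active} in a cell $Q$ if $z_k\in Q$. Each school is active in at most four cells.

\begin{lemma}\label{lem:cells}
Let $Q$ be a cell of side $h$. At most $t$ schools are active in $Q$, each of them satisfies $p_k<h\le2\kappa p_k$, and they have at most $(2\kappa+1)^2$ distinct hubs. If a compact allocation assigns a home $b$ to $k$, then $b$ lies in a cell in which $k$ is active.
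\end{lemma}

\begin{proof}
Let $Q$ be a square of school $k_0$, and let $z_k\in Q$. Some square of $k$ overlaps the interior of $Q$, so it is contained in $Q$ by maximality. Hence $p_k<h_k\le h$, and
\[
\|\sigma_k-\sigma_{k_0}\|_\infty\le h_k/2+h+h/2\le2h\le4p_{k_0}.
\]
Thus $k$ is one of the at most $t$ neighbors of $k_0$, and $h\le2p_{k_0}\le2\kappa p_k$. All hubs in $Q$ therefore lie on one dyadic grid of mesh greater than $h/(2\kappa)$, which bounds their number.

A polygon of perimeter at most $p_k$ has diameter at most $p_k/2$. If it contains $b$ and $\sigma_k$, then $\|b-z_k\|_\infty<h_k$. So $b$ lies in a square of $k$, and the cell containing that square contains $z_k$. \qed
\end{proof}

If some home lies in no cell, then no allocation is compact and we take $\mathcal P=\emptyset$. We assume from now on that every home lies in a cell. We will use the following observation twice.

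\begin{lemma}\label{lem:sep}
For disjoint polygons $Z$ and $Z'$, the outer boundary of one of them separates $\intr Z$ from $\intr Z'$.
\end{lemma}

\begin{proof}
The connected set $Z'$ avoids the outer boundary $C$ of $Z$. If $Z'$ is outside $C$, we are done. Otherwise, the outer boundary $C'$ of $Z'$ is inside $C$. As $Z$ is connected, contains $C$, and avoids $C'$, it lies outside $C'$. \qed
\end{proof}

\subsection{First step: A tractable relaxation}\label{sec:polytope}
Fix a cell $Q$ of side $h$, and let $r$ be the power of two with $n\le r<2n$. Divide $Q$ into $r\times r$ closed squares, called \emph{pixels}, and surround them by one more layer of pixels, called the \emph{frame}. Two pixels are adjacent if they share a side.

A \emph{drawing} labels each pixel of $Q$ either as a \emph{wall} or with an active school, and assigns each home in $Q$ to an accessible active school. Frame pixels count as walls. We require the following:
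\begin{enumerate}
\item[(D1)] The walls form a connected set of pixels.
\item[(D2)] Adjacent pixels that are not walls have the same label.
\item[(D3)] A home in a pixel labeled $k$ is assigned to $k$.
\end{enumerate}
The \emph{cost} of a drawing is its number of walls in $Q$.

\begin{lemma}\label{lem:drawing}
The restriction of any compact allocation to $Q$ is the assignment of a drawing of cost at most $5tr$.
\end{lemma}

\begin{proof}
Take a compact map, and let $C$ be the outer boundary of the zone of an active school. Make every pixel that meets $C$ a wall. Since $C$ is shorter than $h$, it consists of $r$ arcs shorter than a pixel side. Each arc meets at most four pixels, so this creates at most $4r$ walls.

Each component of $C\cap Q$ meets a connected set of pixels. This set is adjacent to the frame unless $C\subseteq\intr Q$. In that case, we also turn one row of pixels that meets $C$ into walls. Doing this for all active schools gives (D1) at cost at most $5tr$.

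By Lemmas~\ref{lem:cells} and~\ref{lem:sep}, all homes in a component of the remaining pixels attend the same active school. Label the component with this school, or with any active school if it contains no home. \qed
\end{proof}

A \emph{window} is a rectangle of pixels in $Q$. A row or column of a window is \emph{plain} if its walls, if any, are consecutive. A drawing is \emph{guillotine on a window} if the window is empty, or if it has a plain row or column whose removal leaves two windows on which the drawing is guillotine. A \emph{guillotine drawing} is one that is guillotine on $Q$.

\begin{lemma}\label{lem:guillotine}
For every drawing of cost $w$, there is a guillotine drawing of cost at most $3w$ with the same assignment.
\end{lemma}

\begin{proof}
Let $X$ be the original set of walls in $Q$. We process windows recursively, starting with $Q$. Call a pixel of the current window \emph{vertically enclosed} if its column has pixels of $X$ strictly above and strictly below it within the window. Define \emph{horizontally enclosed} in the same way for rows.

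By symmetry, suppose that the window has no more vertically enclosed pixels than horizontally enclosed ones. Then the same is true of one of its columns. Turn the vertically enclosed pixels of this column into walls. The column becomes plain, and the new walls are connected to $X$, so (D1)--(D3) still hold. Recurse on the two windows beside the column.

The number of new walls is at most the number of horizontally enclosed pixels in the column. Charge each of these pixels to the nearest pixel of $X$ strictly to its left. A pixel charged in this way has another pixel of $X$ to its right in the current window, but has none in any later window that contains it. Thus each pixel of $X$ is charged at most once by a column, and likewise at most once by a row. At most $2w$ walls are added. \qed
\end{proof}

Represent a drawing by the vector $(x,w)$ of its assignment and its cost. Let $\mathcal D_Q$ be the convex hull of these vectors over all guillotine drawings.

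\begin{lemma}\label{lem:dp}
A guillotine drawing that minimizes a given linear function of $(x,w)$ can be found in polynomial time, if any drawing exists.
\end{lemma}

\begin{proof}
We use dynamic programming. By (D2), a plain row or column consists of a run of one school, a run of walls, and a run of one school, each possibly empty. It therefore has $O(r^2m^2)$ possible labelings. In a guillotine drawing, each side of a window in the recursion borders on the frame or on part of a plain row or column.

A \emph{state} consists of a window, labelings of this form for its four borders, and a partition of the at most four nonempty wall runs on these borders. There are polynomially many states. The value of a state is the least contribution to the objective of a guillotine labeling of the window and an assignment of its homes such that:
\begin{itemize}
\item (D2) and (D3) hold, including across the borders;
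\item every wall in the window is connected by walls to a wall run on a border;
\item the partition records exactly which of these runs are connected, directly or through other runs, by walls in the window.
\end{itemize}
The restrictions of a drawing satisfy the second condition by (D1). Conversely, for the window $Q$ bordered by the frame, this condition is (D1).

To evaluate a state, enumerate a row or column, a plain labeling of it, and partitions for the two remaining windows. The labelings of their borders are then determined. So are the connections among the four wall runs of the state and the wall run on the chosen line: they follow from the two partitions and the direct adjacencies between the line and the borders. We can thus check the three conditions. The value of the choice is the sum of the values of the remaining nonempty windows and the contribution of the line. In this contribution, each home in a wall takes its cheapest accessible active school. Finally, we minimize over the partitions for $Q$. \qed
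\end{proof}

We now define
\[
\mathcal P\coloneqq\{x \mid \text{for every cell $Q$, there is $w_Q\le15tr$ with } (x|_Q,w_Q)\in\mathcal D_Q\}.
\]
Theorem~\ref{thm:main}(a) follows from Lemmas~\ref{lem:drawing} and~\ref{lem:guillotine}.

Suppose that linear optimization over a rational polytope with vertices of polynomial encoding length takes polynomial time. Then one can also separate over the polytope, and write any of its points as a convex combination of vertices, in polynomial time~\cite[Chapter~6]{GLS}. By Lemma~\ref{lem:dp}, this applies to each $\mathcal D_Q$. The ellipsoid method now gives Theorem~\ref{thm:main}(b).

\subsection{Second step: From a lottery to a single fence}\label{sec:purify}
A \emph{fence} for an assignment of the homes in $Q$ is a connected finite union of segments $\Gamma$ with $\partial Q\subseteq\Gamma\subseteq Q$ such that $\Gamma$ contains no home, and homes in the same component of $Q\setminus\Gamma$ attend the same school. An assignment $A$ is \emph{supported} by a fractional allocation $y$ if $y_{b,A(b)}>0$ for all $b$.

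A drawing of cost $w$ yields a fence as follows. Take $\partial Q$ and the boundaries of all walls in $Q$. In each wall with $j\ge2$ homes, separate the homes by $j-1$ successive axis-parallel cuts. Since $n\le r$, the total length is at most $5h+4wh/r$.

Now fix $x\in\mathcal P$ and a statistic $F$. Decompose $(x|_Q,w_Q)$ into vertices of $\mathcal D_Q$. For each vertex, find a cheapest guillotine drawing with its assignment by running Lemma~\ref{lem:dp} with the schools of the homes prescribed. We obtain assignments $A_a$, fences $\Gamma_a$, and probabilities $\lambda_a$ such that
\begin{align}\label{eq:lottery}
\sum_a\lambda_aA_a=x|_Q,\qquad \sum_a\lambda_a\len(\Gamma_a)\le65th.
\end{align}

Let $\Phi=(\ell_1,\dots,\ell_m,F)$. Let $d_Q$ be the number of coordinates of $\Phi$ to which homes in $Q$ can contribute when assigned to active schools. Then $d_Q\le t+d$, and $d_Q\le t+tg$ if $F$ is the composition. The next lemma replaces the lottery over fences by one fence without changing $\Phi$.

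\begin{lemma}\label{lem:purify}
One can compute in polynomial time a fractional allocation $y$ of the homes in $Q$ to active schools, with $\Phi(y)=\Phi(x|_Q)$, and a set $\Gamma_Q$ of length at most $(65t+8\sqrt{d_Q})\,h$ that is a fence for every assignment supported by $y$.
\end{lemma}

\begin{proof}
For a square $R\subseteq Q$, let $\Phi(R,a)$ be the contribution to $\Phi$ of the homes in $R$ under $A_a$, and let $L(R,a)=\len(\Gamma_a\cap\intr R)$. Algorithm~\ref{alg} maintains a partition of $Q$ into dyadic squares, each with its own distribution $(\lambda_{R,a})_a$. A square is \emph{decided} if its distribution is concentrated on a single index $a(R)$.

\begin{algorithm}[t]
\caption{Pasting the fences together}\label{alg}
\begin{algorithmic}
\Require A lottery satisfying \eqref{eq:lottery}.
\Ensure A partition of $Q$ in which each undecided square has at most one home.
\State \textbf{Step 1:} Start with the single square $Q$ and $\lambda_{Q,a}=\lambda_a$.
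\State \textbf{Step 2:} While some undecided square contains two or more homes:
\State \quad (a) Split every undecided square into four equal squares with the same distribution.
\State \quad (b) Replace the distributions of the new squares $R$ by a basic optimal solution of the linear program that minimizes $\sum_{R,a}\lambda_{R,a}L(R,a)$ while keeping $\sum_{R,a}\lambda_{R,a}\Phi(R,a)$ unchanged.
\end{algorithmic}
\end{algorithm}

Neither operation changes the expected value of $\Phi$, and neither increases the expected total length inside the squares. The linear program has one equation for each new square and at most $d_Q$ other nontrivial equations. A basic solution has at most that many positive variables, and each square needs at least one. Hence at most $d_Q$ squares remain undecided.

After $j$ rounds, there are thus at most $\min\{4^j,d_Q\}$ undecided squares, each of side $h/2^j$. Splitting one of them takes segments of total length $2h/2^j$. The length of all splitting segments is therefore at most
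\[
2h\sum_{j\ge0}\min\{2^j,\ d_Q2^{-j}\}\le8h\sqrt{d_Q}.
\]
The algorithm stops by the time $h/2^j$ is below the least $\ell_\infty$-distance between two homes, which takes polynomially many rounds. The target of each linear program is $\Phi(x|_Q)$ minus the contributions of the decided squares, so encoding lengths remain polynomial.

Let $y$ equal $\sum_a\lambda_{R,a}A_a$ on each final square $R$. Let $\Gamma_Q$ consist of $\partial Q$, the splitting segments, and $\Gamma_{a(R)}\cap R$ for every decided square $R$. Its length is as claimed by \eqref{eq:lottery}, and it contains no home. The boundaries of the squares form a connected set. Every point of $\Gamma_a\cap R$ is joined within this set to $\partial R$, because $\Gamma_a$ is connected and contains $\partial Q$. So $\Gamma_Q$ is connected.

Each component of $Q\setminus\Gamma_Q$ lies in one final square $R$. If $R$ is decided, then the component avoids $\Gamma_{a(R)}$, and $y$ agrees with $A_{a(R)}$ on it. Otherwise, it has at most one home. Hence $\Gamma_Q$ is a fence for every supported assignment. \qed
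\end{proof}

Applying Lemma~\ref{lem:purify} in every cell gives a fractional allocation $y$ of all homes with $\Phi(y)=\Phi(x)$. We can now round $y$ without regard to geometry.

\begin{lemma}\label{lem:round}
For any fractional allocation $y$, one can compute in polynomial time a supported allocation $A$ with $|\ell_k(A)-\ell_k(y)|<2s$ for all $k$ and $\|F(A)-F(y)\|_\infty\le6s$.
\end{lemma}

\begin{proof}
Let $E\ne\emptyset$ be the set of pairs $(b,k)$ with $0<y_{bk}<1$, and fix all other entries. Keep the following quantities unchanged:
\begin{itemize}
\item $\sum_ky_{bk}$ for each home $b$ that occurs in $E$;
\item $\ell_k$ for each school that occurs at least three times in $E$;
\item $F_i$ for each coordinate $i$ with $\sum_{(b,k)\in E}|f_i(b,k)|>6s$.
\end{itemize}
The numbers of these equations are at most $|E|/2$, at most $|E|/3$, and less than $|E|/6$, respectively. A vertex of their solution set in $[0,1]^E$ therefore has fewer than $|E|$ fractional entries. Move to such a vertex and repeat.

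Once $\ell_k$ is no longer preserved, at most two of its entries can change, each by less than one. Once $F_i$ is no longer preserved, the entries that can change have coefficients of total absolute value at most $6s$. \qed
\end{proof}

\subsection{Third step: From fences to connected zones}\label{sec:zones}
We use two elementary facts about thickening polygonal sets. Write $K^\varepsilon=K+[-\varepsilon,\varepsilon]^2$, and let $|K|$ be the length of the boundary of $K$. Call a finite union of segments and polygons \emph{simple} if both it and its complement are connected. The following hold for all sufficiently small $\varepsilon>0$:
\begin{enumerate}
\item[(T1)] If $K$ is simple and $|K|>0$, then $K^\varepsilon$ is a polygon without holes and has perimeter at most $3|K|$.
\item[(T2)] If $\Gamma$ is a connected finite union of segments, then removing $\intr\Gamma^\varepsilon$ from a bounded face of $\Gamma$ leaves a polygon without holes. These polygons have total perimeter at most $3\len(\Gamma)$.
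\end{enumerate}
In both cases, the new boundary follows the boundary walk of a face. Such walks traverse each segment at most twice in total.

\begin{lemma}\label{lem:zones}
Let $A$ assign every home to a school that is active in its cell, and let $\Gamma_Q$ be a fence for $A$ in each cell $Q$. One can compute in polynomial time a map of $A$ with
\[
\per(Z_k)=O\Bigl(\sum_{Q\ni z_k}\len(\Gamma_Q)\Bigr)\qquad(\forall k\in M).
\]
\end{lemma}

\begin{proof}
We first enclose the homes in polygons called cores. We then join all cores with the same hub by a tree, and finally separate the schools that share a hub.

\smallskip\noindent\emph{Cores.}
Fix a cell $Q$ and put $\Lambda=\len(\Gamma_Q)$. Let $Q'$ be a slightly smaller concentric square whose interior contains all homes of $Q$. The set $\Gamma'=(\Gamma_Q\cap Q')\cup\partial Q'$ is connected and has length at most $\Lambda$. By (T2), each bounded face of $\Gamma'$ that has homes contains a polygon without holes that has all these homes in its interior. These \emph{cores} have total perimeter at most $3\Lambda$. The homes of a core attend a single school $k$, and we say that the core belongs to $k$ and to the hub $z_k$.

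Join each core to $\Gamma'$ by a shortest segment, called its \emph{stub}. Join each hub on $\partial Q$ to $\partial Q'$ by a segment directed toward the center of $Q$, called its \emph{lead}. All these segments can be made to have total length at most $\Lambda$.

\smallskip\noindent\emph{Trees.}
Process the hubs that have cores in $Q$ one at a time. The \emph{terminals} of a hub $z$ are the points where its cores meet their stubs, together with $z$ itself if $z\in\partial Q$. We construct a tree $T_{Q,z}\subseteq\intr Q\cup\{z\}$ through these terminals such that:
\begin{itemize}
\item it meets each core of $z$ only at the terminal and avoids all other cores;
\item it avoids all earlier trees;
\item if $z\in\partial Q$, it coincides with the lead of $z$ near $z$.
\end{itemize}
The union $K_{Q,z}$ of this tree and the cores of $z$ in $Q$ is then simple.

Let $G$ be the union of $\Gamma'$, the stubs of the cores of $z$, and the lead of $z$ if it has one. Choose $\varepsilon$ so small that the polygons $K_{Q,z'}^\varepsilon$ of the earlier hubs $z'$ are pairwise disjoint, avoid the terminals of $z$, and avoid the cores of all hubs other than their own. Let $C_{z'}$ be the part of $\partial K_{Q,z'}^\varepsilon$ in $\intr Q$.

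For small $\varepsilon$, the set $C_{z'}$ is connected. Indeed, if $z'\notin\partial Q$, it is the whole boundary. Otherwise, $K_{Q,z'}$ approaches $\partial Q$ only along its lead, so only a single short arc around $z'$ is missing.

Any two terminals are joined by a path in $G$. For each $z'$ in turn, replace the part of this path between its first and last visits to $K_{Q,z'}^\varepsilon$ by an arc of $C_{z'}$. This shows that the terminals are connected in
\[
\Bigl(G\setminus\bigcup_{z'}\intr K_{Q,z'}^\varepsilon\Bigr)\cup\bigcup_{z'}C_{z'} .
\]
A minimal tree connecting them in this set has the three required properties. By (T1),
\[
|K_{Q,z}|\le5\Lambda+3\sum_{z'}|K_{Q,z'}|.
\]
There are at most $(2\kappa+1)^2$ hubs in $Q$, so $|K_{Q,z}|=O(\Lambda)$.

For a hub $z$, let $T_z$ and $K_z$ be the unions of $T_{Q,z}$ and $K_{Q,z}$ over all cells in which $z$ has cores. The trees from different cells meet exactly at $z$, so $T_z$ is a tree. The sets $K_z$ are pairwise disjoint, and $|K_z|=O(\sum_{Q\ni z}\len(\Gamma_Q))$.

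\smallskip\noindent\emph{Zones.}
Let $k_1,\dots,k_e$ be the schools with hub $z$. Let $L_i$ be the union of $T_z$ and the cores of $k_1,\dots,k_i$. Then $L_1\subseteq\dots\subseteq L_e=K_z$ are simple, and $|L_i|\le|K_z|$. For small $\varepsilon$, define
\[
Z_{k_1}=L_1^{\varepsilon},\qquad Z_{k_i}=L_i^{(2i-1)\varepsilon}\setminus\intr L_{i-1}^{(2i-2)\varepsilon}\quad(2\le i\le e).
\]
By (T1), the first zone is a polygon without holes. Each later zone is the region between two strictly nested polygons without holes, so it is connected. Every zone has perimeter at most $6|K_z|$.

The zones of one hub are disjoint, because each lies strictly inside the hole of the next. Zones of different hubs are disjoint for small $\varepsilon$. Finally, a home of $k_i$ belongs to $L_i$ and has positive distance from $L_{i-1}$ when $i\ge2$. It therefore lies in $\intr Z_{k_i}$ for small $\varepsilon$.

Each $\varepsilon$ above only has to be small relative to the distances and angles of a rational figure already constructed, so polynomially many bits suffice. Only a constant number of thickenings are applied in succession. Hence the construction takes polynomial time. \qed
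\end{proof}

Apply Lemma~\ref{lem:zones} to the fences of Lemma~\ref{lem:purify}. School $k$ is active in at most four cells, each of side at most $2\kappa p_k$. We conclude that \emph{every} allocation supported by $y$ has a map satisfying \eqref{eq:per}, with $tg$ in place of $d$ for the composition. Choosing the allocation by Lemma~\ref{lem:round} completes the proof of Theorem~\ref{thm:main}.

\subsection{Consequences for fairness}\label{sec:consequences}

\begin{proof}[of Theorem~\ref{thm:fair}]
Let $\mathcal P'$ consist of the points $x\in\mathcal P$ with $\ell_k(x)\le c_k$ for all $k$. It is convex and contains all feasible compact allocations.

For the first guarantee, maximize each $u_i$ over $\mathcal P'$, and let $x$ be the average of the $g$ optimal solutions. Values are nonnegative, so $u_i(x)\ge U_i/g$. For the second, maximize $\theta$ subject to $x\in\mathcal P'$ and $u_i(x)\ge\theta|N_i|$ for all $i$. The optimum is at least $\tau$.

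In either case, apply Theorem~\ref{thm:main}(c) with $F=(u_i)_i$. If $\sum_kc_k=|N|$, then $\ell_k(x)=c_k$ for all $k$, which gives the lower bound on enrollments. \qed
\end{proof}

The next proof follows the case distinction and the swapping argument of~\cite{SY}. It replaces Lemma~\ref{lem:round} by flow integrality, which avoids any loss of utility.

\begin{proof}[of Theorem~\ref{thm:two}]
Homes without students will be assigned to any school in their support.

Suppose first that the groups have different sizes, say $|N_1|<|N_2|$. Maximize $u_1$ over the points of $\mathcal P$ with enrollments exactly $(c_k)_k$, one of which is $B$. Apply Lemma~\ref{lem:purify} in every cell with $F=u_1$ to obtain $y$. By the integrality of the transportation polytope, we can find an amount-preserving allocation $A$ supported by $y$ with $u_1(A)\ge u_1(y)$. No amount-preserving compact allocation is better for group~1, so this group has no envy. Group~2 has none either, since it does not fit into the seats of group~1.

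Now suppose that $|N_1|=|N_2|$. We test whether some $x\in\mathcal P$ satisfies
\begin{align}\label{eq:half}
n_{1k}(x)=n_{2k}(x)=c_k/2\qquad(\forall k\in M).
\end{align}
If not, we output $B$ and its map. Indeed, suppose that a compact allocation $A'$ justifies envy of $i$ toward $i'$ under $B$. Since the groups have the same size, $n_{ik}(A')=n_{i'k}(B)$ for all $k$. Both allocations are amount-preserving, so also $n_{i'k}(A')=n_{ik}(B)$. Then $(B+A')/2\in\mathcal P$ satisfies \eqref{eq:half}, a contradiction.

Otherwise, Lemma~\ref{lem:purify} for the composition gives $y$ satisfying \eqref{eq:half}. Build a network in which each student of group~1 supplies one unit and each student of group~2 demands one unit. Arcs go from group~1 to the schools and from the schools to group~2, along the support of $y$. The flow through school $k$ must lie between $\lfloor c_k/2\rfloor$ and $\lceil c_k/2\rceil$.

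As $y$ is a feasible flow, we can find an integral one. It defines an allocation $A$ supported by $y$ with $n_{1k}(A)=n_{2k}(A)$ and $|\ell_k(A)-c_k|\le1$ for all $k$. If $n_{ik}(A')\le n_{i'k}(A)$ for all $k$, then equality holds by counting. Since values are common, $u_i(A')=u_i(A)$, and there is no envy.

Whenever we output an allocation supported by $y$, Lemma~\ref{lem:zones} provides a map with $\per(Z_k)=O(t\,p_k)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For each $(a,b)\in\{1,\dots,q\}^2$, place the $\nu$ homes of one group inside the square of side $1/(2q)$ centered at $(a/q,b/q)$. Put a school of value $1$ at $(1/2,2)$ and a school of value $0$ at $(1/2,-1)$. Every student can access both.

Enclose the left and the right half of the groups in two disjoint rectangles. Either rectangle can be joined to the upper school by a thin strip, with the other joined to the lower school. This gives two feasible maps whose zones have perimeter at most $10$. The uniform lottery over them gives each group $\nu/2$. No feasible allocation has total utility above $g\nu/2$, so $\tau=1/2$.

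In a map as in the statement, every group sends a student to the upper school, and at least $g/4$ groups send a student to the lower school. The closed curve of Lemma~\ref{lem:sep} must meet the square of each of the latter groups. These squares are at distance at least $1/(2q)$ from one another. Thus the curve has length at least $(g/4)/(2q)=\sqrt g/8$. \qed
\end{proof}

In this instance, the max-min guarantee of Theorem~\ref{thm:fair} forces utilities of at least $\nu/2-6>0$ and enrollments of at most $g\nu/2+1$. The lower bound therefore applies to every map with that guarantee.

\section{Conclusion and Future Work}
We have shown that the fairness guarantees of school redistricting can be delivered by connected zones in the plane, in polynomial time and for any number of groups. When nearby perimeter limits are comparable, every zone exceeds its limit by a factor $O(t+\sqrt g)$. With one student per home, one extra seat per school is enough. Fairness is measured against all compact maps, and the dependence on $g$ is optimal for max-min fairness.

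The results have the following limitations:
\begin{itemize}
\item Homes are points. A zone may use very narrow corridors between homes and may surround another zone, and uninhabited land can remain unassigned. We give no guarantee for contiguity in a prescribed graph of census blocks.
\item We do not know whether the linear dependence on $t$ is necessary, or whether $\sqrt g$ is necessary for proportionality alone. The hidden constants and the degree of the running time are large.
\item Capacity violations are bounded at each school, so their total may grow with $m$. However, any rounding that stays within the support of $y$ preserves our perimeter bounds. Methods that control the total violation, such as that of~\cite{SMNS}, can therefore be used in place of Lemma~\ref{lem:round}, with their own running times.
\end{itemize}
A natural next step is to find conditions on the population under which the same guarantees hold with corridors of a prescribed minimum width.

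\end{document}
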